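# Lower Bounds for the Robust Tensor Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust tensor power method recovers an orthogonally decomposable $k\times k\times k$ tensor using $O(\log k)$ iterations from each of polynomially many random starts, provided the noise has operator norm $O(\lambda_{\min}/k)$. Results for random noise and for spectral initializers suggest that the true tolerance is $\lambda_{\min}/\sqrt k$. We show that the exponent $1$ cannot be improved. An explicit perturbation of norm $\lambda_{\min}k^{-1+o(1)}$ keeps every restart nearly orthogonal to every component for $\omega(\log k)$ iterations, with high probability. For weights in $[1,2]$ we prove a matching upper bound: the largest noise level that a random start withstands within $A\log k$ iterations is $k^{-1}\exp(\Theta_A(\sqrt{\log k\log\log k}))$. Larger noise causes longer delays. Noise above $k^{-2/3}$ can force $\Omega(\log^2k)$ iterations, noise above $k^{-4/7}$ can force $\Omega(\log^4k)$, and so on. Consequently no polylogarithmic number of iterations suffices at noise $k^{-1/2-o(1)}$.

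## 1. Introduction

Moment estimators for many latent variable models end with the same computation. One is given

$$\hat T=\sum_{i=1}^k\lambda_iv_i^{\otimes3}+E,$$

where the $v_i$ are orthonormal and $E$ accounts for sampling error and misspecification, and one must find the $v_i$. Anandkumar, Ge, Hsu, Kakade, and Telgarsky (2014) proved that power iteration with random restarts and deflation does this whenever $\|E\|\le C_1\lambda_{\min}/k$. Each restart needs only $O(\log k)$ iterations.

The factor $1/k$ looks like an artifact of the proof. At a random unit vector, the signal contributes about $1/k$ to each coordinate of the next iterate, and the analysis asks that the noise be smaller than this in every coordinate. In Euclidean norm, however, the signal has size $1/\sqrt k$. Moreover, noise concentrated on one coordinate seems only to push the iterate toward a component.

This reasoning overlooks ties. Noise far below $1/\sqrt k$ can make many coordinates equal to very high precision and then make them the largest. The iterate then lies near an unstable eigenvector, and it needs about one iteration per bit of precision to leave.

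### 1.1 Contributions

We normalize $\lambda_{\min}=1$ and write the noise level as $\epsilon=e^R/k$. The table gives our bounds on the worst-case number of iterations needed from a random start, for weights in $[1,2]$. Here $\delta>0$ is any constant.

| Noise level | Iterations | Reference |
|---|---|---|
| $e^R/k$, with $C\log\log k\le R\le c\sqrt{\log k\log\log k}$ | $\Theta(R^2/\log\log k)$ | Theorems 3.1, 4.1 |
| $k^{-1}\exp(\omega(\sqrt{\log k\log\log k}))$ | $\omega(\log k)$ | Theorem 3.1 |
| $k^{-1+\delta}$ | $\Omega(\log k\log\log k)$ | Theorem 3.1 |
| $k^{-p/(2p-1)+\delta}$, with $p=2,4,8,\dots$ | $\Omega(\log^pk)$ | Theorem 3.2 |

Each lower bound holds with probability $1-k^{-\Omega(\log k)}$. Polynomially many restarts therefore do not help, whatever rule is used to choose among them. In particular, the guarantee of Anandkumar et al. (2014) becomes false if $1/k$ is replaced by $k^{-1+\delta}$. The failure occurs in the first call, before any deflation, and the returned vector is asymptotically orthogonal to every component.

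A simpler example (Proposition 3.1) shows that the guarantee in its full strength, with an arbitrarily small failure probability, cannot be improved by more than a factor $O(\log k)$.

### 1.2 Related Work

Earlier work gives sufficient conditions on the noise, and lower bounds for random models.

#### 1.2.1 Perturbation Bounds

The closest result is that of Wang and Anandkumar (2016). They show that random starts and logarithmically many iterations tolerate noise of order $\lambda_{\min}/\sqrt k$, provided that $|E(v_i,\theta,\theta)|=O(\lambda_{\min}/k)$ for every component $v_i$ and iterate $\theta$. They note that for unstructured $E$ this gives back the original condition. Our results show that their extra hypothesis cannot be dropped.

Other algorithms do better. Initializing with singular vectors of random slices tolerates noise of order $\lambda_{\min}/\sqrt k$ (Anandkumar, Ge, and Janzamin, 2015). So does successive best rank-one approximation (Mu, Hsu, and Goldfarb, 2015). Without computational constraints, the components are stable under dimension-free noise (Auddy and Yuan, 2020). The obstruction we find is thus specific to randomly started power iteration. Auddy and Yuan (2025) survey the role of initialization.

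#### 1.2.2 Lower Bounds for Iterative Methods

For a rank-one signal in Gaussian noise, the threshold for power iteration is $k^{-1/2}$ up to logarithmic factors (Montanari and Richard, 2014; Huang et al., 2020; Wu and Zhou, 2024). Wu and Zhou (2022) prove iteration lower bounds for random overcomplete tensors. We know of no earlier example in which the robust power method fails at noise polynomially below $k^{-1/2}$.

Slowing a trajectory by passing it through a sequence of saddle points is an old idea. It appears in heteroclinic cycles (May and Leonard, 1975) and in the lower bound of Du et al. (2017) for gradient descent. Theorem 3.2 uses this idea. The added difficulty is that our objective must be a cubic form within $o(k^{-1/2})$ of a fixed, well-behaved one.

### 1.3 Organization

Section 2 recalls the algorithm and its guarantee. Section 3 gives the constructions, and Section 4 states the upper bound. Section 5 discusses limitations and open cases. The three theorems are proved in the appendices.

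## 2. Preliminaries

An *instance* is a tensor $\hat T=\sum_{i=1}^k\lambda_iv_i^{\otimes3}+E$, where the *components* $v_i$ form an orthonormal basis of $\mathbb R^k$, the *weights* $\lambda_i$ are positive, and $E$ is symmetric. The operator norm is $\|E\|=\sup_{\|x\|=1}|E(x,x,x)|$. By a theorem of Banach (1938), $|E(x,y,z)|\le\|E\|\|x\|\|y\|\|z\|$.

Power iteration draws $\theta_0$ uniformly from the unit sphere and sets

$$\theta_{s+1}=\hat T(I,\theta_s,\theta_s)/\|\hat T(I,\theta_s,\theta_s)\|.$$

One call of the *robust tensor power method* runs $N$ iterations from each of $L$ independent starts. It keeps the run with the largest *score* $\hat T(\theta_N,\theta_N,\theta_N)$, continues that run for $N$ more iterations, returns the resulting vector, and deflates the tensor.

**Theorem 2.1** (Anandkumar et al., 2014, Theorem 5.1). *There are constants $C_1,C_2$ with the following property. Suppose*

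$$\|E\|\le\epsilon\le C_1\lambda_{\min}/k,\qquad N\ge C_2\bigl(\log k+\log\log(\lambda_{\max}/\epsilon)\bigr),\qquad L\ge\operatorname{poly}(k)\log(1/\eta).$$

*Then with probability at least $1-\eta$, the vectors returned by $k$ successive calls can be ordered so that the $i$-th is within $8\epsilon/\lambda_i$ of $v_i$.*

By rotation invariance we take $v_i=e_i$, so the largest correlation of $\theta$ with a component is $\|\theta\|_\infty$. We specify $E$ by its cubic form, using $E(I,x,x)=\frac13\nabla E(x,x,x)$.

It is convenient to omit the normalization. Let $x^{(0)}=g\sim\mathcal N(0,I)$ and $x^{(s+1)}=\hat T(I,x^{(s)},x^{(s)})$, so that $\theta_s=x^{(s)}/\|x^{(s)}\|$. A prime denotes the value of a quantity one iteration later. With $\Lambda=\operatorname{diag}(\lambda_i)$ and $y=\Lambda x$,

$$y_i'=y_i^2+f_i(y),\qquad f(y):=\Lambda E(I,\Lambda^{-1}y,\Lambda^{-1}y).\tag{1}$$

We call $f_i$ the *forcing* on coordinate $i$, and an index maximizing $|y_i|$ a *leader*. The noiseless trajectory is $\xi_i^{(s)}:=(\lambda_ig_i)^{2^s}$. Two coordinates with the same forcing satisfy

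$$y_i'-y_j'=(y_i-y_j)(y_i+y_j).\tag{2}$$

Throughout, $b:=\ln k$, and $k$ is sufficiently large.

## 3. Perturbations That Stall the Power Method

We give three examples. The first makes the algorithm select a rare tie, the second creates a tie from almost every start, and the third uses each tie to create a more precise one.

### 3.1 Selecting a Rare Tie

**Proposition 3.1.** *Let $k\le L\le k^{\ln k}$ and $N\ge\ln k$. There is an instance with weights in $\{1,2\}$ and $\|E\|\le400(\ln L)/k$ on which, with probability at least $16^{-N}L^{-500}$, the first call returns a vector at distance more than $1/2$ from every component.*

For $N=\Theta(\log k)$ and $L=\operatorname{poly}(k)$, this probability is at least a fixed power of $1/k$. Taking $\eta$ to be a higher power of $1/k$ contradicts the conclusion of Theorem 2.1 at noise $O((\log k)/k)$.

**Proof.** Let $U=100\ln L$ and $m=k-3$. Take $\lambda_1=\lambda_2=2$, all other weights $1$, and $E(x,x,x)=\frac{3U}{m}x_3\sum_{i>3}x_i^2$. Then $2x_i^{(s)}=(2g_i)^{2^s}$ for $i=1,2$, and

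$$x_3'=x_3^2+\frac Um\sum_{i>3}x_i^2,\qquad x_i'=x_i\Bigl(x_i+\frac{2U}{m}x_3\Bigr)\quad(i>3).$$

Call $g$ *ordinary* if all $g_i^2\le U/8$, the average of $g_i^2$ over $i>3$ lies in $[\frac12,2]$, and the average of $g_i^4$ is at most $4$. By Gaussian tail bounds and Hoeffding's inequality, this fails with probability $o(1/L)$.

For ordinary $g$, at time $1$ we have $x_3\in[U/2,3U]$, $\max_{i>3}|x_i|\le x_3/3$, and $\frac Um\sum_{i>3}x_i^2\le x_3^2$. The last two inequalities persist, because they imply $|x_i'|\le|x_i|x_3/2$ and $x_3^2\le x_3'\le2x_3^2$. Hence

$$(U/2)^{2^{s-1}}\le x_3^{(s)}\le(6U)^{2^{s-1}}\qquad(s\ge1).$$

It follows that $x_1,x_2\le x_3/2$. The score is then at most $\max_i\lambda_i|\theta_i|+\|E\|\le1+o(1)$.

Call $g$ *special* if $g_3,\dots,g_k$ satisfy the conditions above and $g_1,g_2\in[2\sqrt U,\,2\sqrt U(1+4^{-N}/10)]$. Then $2x_1^{(s)},2x_2^{(s)}\ge(16U)^{2^{s-1}}$. For $N\le s\le2N$, the first two coordinates therefore carry all but $o(1)$ of the norm, and their ratio lies in $[e^{-0.1},e^{0.1}]$. The score is at least $\sqrt2-o(1)$, and $\|\theta_{2N}\|_\infty<3/4$.

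With probability at least $16^{-N}e^{-5U}$, the first start is special and all the others are ordinary. In that event the special run is selected. ∎

### 3.2 Creating a Tie from Almost Every Start

Proposition 3.1 leaves open the possibility that the method usually succeeds up to noise $k^{-1/2}$. Our main lower bound excludes this.

**Theorem 3.1.** *Let $100\ln\ln k\le R\le\frac1{10}\ln k$. There is an instance with weights in $[1,2]$ and $\|E\|\le e^R/k$ such that, with probability at least $1-e^{-(\ln k)^2/3}$,*

$$\|\theta_s\|_\infty\le3e^{-R/14}\qquad\text{for all }s\le\frac{\ln k}{500}\,\ln\Bigl(1+\frac{R^2}{\ln k\,\ln\ln k}\Bigr).$$

A union bound over the restarts gives the following.

**Corollary 3.1.** *For every $A>0$ there is a constant $C$ and, for all large $k$, an instance with weights in $[1,2]$ and*

$$\|E\|\le k^{-1}\exp\bigl(C\sqrt{\ln k\ln\ln k}\bigr)$$

*with the following property. If $N\le A\ln k$ and $L\le k^A$, then with probability $1-o(1)$ the first vector returned by the robust tensor power method has inner product $o(1)$ with every component.*

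The construction gives a small set $G$ of coordinates a common forcing $Q$, which is a quadratic form in the other coordinates. By concentration, the values of $Q$ along the trajectory are nearly deterministic, and we can prescribe them by polynomial interpolation. We make $Q$ tiny and positive for $t$ steps, and then large and negative.

During the first $t$ steps, the coordinates of $G$ that started closest to zero stay small, so by (2) their differences collapse. The negative value of $Q$ then reverses the order of the magnitudes in $G$. The coordinates that were smallest, and hence most precisely tied, become the largest.

#### 3.2.1 The Construction

Let $M=e^{R/7}$, so that $b^{14}\le M\le k^{1/70}$. Let $t$ be the largest integer with $(2b)^{2^{t+1}}\le M$. Then

$$t\ge2,\qquad \frac{R}{56\ln b}\le2^t\le\frac b2.\tag{3}$$

Choose disjoint sets $G,S_0,\dots,S_t\subset[k]$ with $|G|=\lceil M^2\rceil$ and $|S_j|=m:=\lfloor k/(2t+2)\rfloor\ge k/b$. Set $\lambda_i=2^{j/t}$ on $S_j$, and $\lambda_i=1$ elsewhere.

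For $0\le s\le t$, put

$$z_s=2^{2^{s+1}/t},\qquad\mu_s=\mathbb E\bigl[g_1^{2^{s+1}}\bigm||g_1|\le b\bigr]\ge\tfrac12.$$

Let $P(z)=\sum_{j=0}^tw_jz^j$ be the polynomial satisfying

$$\mu_sP(z_s)=\tfrac12k^{-1/4}\quad(s<t),\qquad\mu_tP(z_t)=-M^4.\tag{4}$$

The perturbation is

$$E(x,x,x)=3\,Q(\Lambda x)\sum_{i\in G}x_i,\qquad Q(y):=\frac1m\sum_{j=0}^tw_j\sum_{i\in S_j}y_i^2.\tag{5}$$

We analyze it in Appendix A.

### 3.3 Cascades of Ties

With more noise, a tied block can itself supply the forcing for a smaller block.

**Theorem 3.2.** *Fix $p\in\{2,4,8,\dots\}$ and $\alpha<p/(2p-1)$. There is $c>0$ and, for all large $k$, an instance with all weights equal to $1$ and $\|E\|\le k^{-\alpha}$ such that, with probability at least $1-e^{-(\ln k)^2/3}$,*

$$\|\theta_s\|_\infty\le k^{-c}\qquad\text{for all }s\le c(\ln k)^p.$$

For fixed $0<\delta<1/6$, noise $k^{-1/2-\delta}$ can therefore force $\Omega((\log k)^{1/(8\delta)})$ iterations. At noise $k^{-1/2-o(1)}$, no fixed power of $\log k$ suffices.

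#### 3.3.1 The Construction

Write $p=2^{J-1}$. Fix constants $\sigma$ and $\zeta$ with

$$\max\{0,2\alpha-1\}<\sigma<\frac1{2p-1},\qquad0<\zeta<\min\Bigl\{\frac\sigma3,\ \frac{1+\sigma}2-\alpha\Bigr\}.$$

Partition $[k]$ into blocks $S_0,\dots,S_J$, where $S_l$ has size $m_l=\lfloor k^{1-(2^l-1)\sigma}\rfloor$ for $l\ge1$, and $S_0$ holds the remaining $m_0=(1-o(1))k$ coordinates. Every block has size $k^{\Omega(1)}$. Let $\gamma=k^\zeta$ and $\gamma_l=16^{-l}\gamma$. Define

$$h_l=\frac1{m_l}\sum_{i\in S_l}x_i,\qquad V_l=\frac1{m_l}\sum_{i\in S_l}(x_i-h_l)^2,\qquad W_l=\gamma_lV_l,$$

and set

$$E(x,x,x)=3\sum_{l=0}^{J-1}W_l\sum_{i\in S_{l+1}}x_i.\tag{6}$$

Thus each block is forced by the variance of the preceding one. Suppose $S_j$ leads and is tied to precision $e^{-\tau}$. It keeps the lead for order $\tau$ steps. During that time $S_{j+1}$ has relative size $e^{-\Omega(\tau)}$, so its internal differences shrink by that factor at every step. When the tie in $S_j$ loosens, the growing variance lifts $S_{j+1}$ into the lead, now tied to precision $e^{-\Omega(\tau^2)}$. Appendix B gives the proof.

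## 4. A Matching Upper Bound

For $R=O(\sqrt{\log k\log\log k})$, the delay in Theorem 3.1 has order $R^2/\log\log k$. The next theorem shows that no perturbation does worse, provided the implied constant in the bound on $R$ is small.

**Theorem 4.1.** *There is a constant $C$ with the following property. Let $\ln\ln k\le R\le\frac1{300}\sqrt{\ln k\ln\ln k}$ and $\epsilon=e^R/k$. For every instance with weights in $[1,2]$ and $\|E\|\le\epsilon$, with probability $1-o(1)$ there is an index $i$ such that*

$$\|\theta_s-v_i\|\le140\epsilon\qquad\text{for all }s\ge CR^2/\ln\ln k.$$

*The $o(1)$ term is uniform over $R$ and the instance.*

The proof of Theorem 2.1 follows the coordinate that leads at the start. That approach is unavailable here, since the noise can change the leader. We instead show that whichever coordinate eventually leads is unlikely to be tied. The proof is in Appendix C.

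Let $N^*(k,\epsilon)$ be the least $N$ such that, for every instance with weights in $[1,2]$ and $\|E\|\le\epsilon$, with probability at least $1/2$ one of $\theta_0,\dots,\theta_N$ is within $1/2$ of a component. This quantity is nondecreasing in $\epsilon$, so Theorems 3.1 and 4.1 give the following.

**Corollary 4.1.** *For every fixed $A>0$,*

$$\sup\{\epsilon:N^*(k,\epsilon)\le A\ln k\}=\frac1k\exp\Bigl(\Theta_A\bigl(\sqrt{\ln k\ln\ln k}\bigr)\Bigr).$$

## 5. Discussion

### 5.1 Scope of the Results

Our lower bounds concern the number of iterations. They do not show that the iteration fails to converge eventually. They are also asymptotic, and they rely on exact symmetry within blocks. We expect that injected noise (Ge et al., 2015) would defeat these examples. What they establish is that a guarantee at noise $k^{-1+\delta}$ must change the algorithm, lengthen the runs, or assume more about $E$ than a norm bound.

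Theorem 4.1 concerns one run on a full-rank tensor with weights in $[1,2]$. We do not claim it for the whole deflation procedure.

### 5.2 Larger Noise

Above the range of Theorem 4.1 we have only lower bounds. We do not know whether the exponents $2/3,4/7,8/15,\dots$ mark true transitions in $N^*$. Nor do we know whether $N^*(k,k^{-1/2-\delta})$ is polylogarithmic for each fixed $\delta>0$. If it is, Theorem 3.2 shows that the degree is $\Omega(1/\delta)$.

## Appendix A. Proof of Theorem 3.1

We use the notation of Section 3.2.1. We first bound the perturbation, then follow the first $t+1$ iterations, and finally bound the rate at which the tie loosens.

### A.1 Size of the Perturbation

Distinct nodes $z_r,z_s$ differ by a factor of at least $2^{2/t}$. Hence $|z_s-z_r|\ge(1-2^{-2/t})z_r\ge z_r/t$. Lagrange's formula gives

$$\sum_j|w_j|\le\sum_s|P(z_s)|\prod_{r\ne s}\frac{1+z_r}{|z_s-z_r|}\le2M^4(t+1)(2t)^t\le M^5.$$

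Therefore $\|E\|\le12\sqrt{|G|}\,M^5/m\le M^7/k=e^R/k$.

Let $H=\max_{i\in G}|y_i|$. By (5), the forcing on $i\in G$ is $Q(y)$. The forcing on $i\in S_j$ is $(2w_j\lambda_i^2/m)\,y_i\sum_{l\in G}y_l$, and on all other coordinates it is zero. Thus

$$y_i'=y_i^2+Q(y)\quad(i\in G),\qquad|y_i'-y_i^2|\le\frac{M^8}{k}H|y_i|\quad(i\notin G).\tag{7}$$

### A.2 The First Iterations

Let $G_0=\{i\in G:|g_i|\le1/M\}$. We work on the event that $\|g\|_\infty\le b$, that $|G_0|\ge M/2$, and that

$$\Bigl|\frac1m\sum_{i\in S_j}(\xi_i^{(s)})^2-\mu_sz_s^j\Bigr|\le Mk^{-2/5}\qquad(0\le j,s\le t).\tag{8}$$

The first condition fails with probability at most $2ke^{-b^2/2}$. Conditioned on it, the $g_i$ are still independent. The second condition then fails with probability $e^{-\Omega(M)}$, by a Chernoff bound. The summands in (8) lie in $[0,M]$ and have mean $\mu_sz_s^j$, so by Hoeffding's inequality each bound in (8) fails with probability at most $2\exp(-2mk^{-4/5})$. The total failure probability is at most $e^{-b^2/3}$.

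**Lemma A.1.** *On this event, $0<Q(y^{(s)})<k^{-1/4}$ for $s<t$, and $|Q(y^{(t)})+M^4|\le1$. Moreover, $H_s\le\sqrt M$ for $s\le t$, and $|y_i^{(s)}-\xi_i^{(s)}|\le M^{11}/k$ for $i\notin G$ and $s\le t+1$.*

**Proof.** Put $B_s=(2b)^{2^s}$, so that $|\xi_i^{(s)}|\le B_s$ and $B_{t+1}\le M$. We prove by induction that

$$H_s\le B_s-1\quad(s\le t),\qquad\max_{i\notin G}|y_i^{(s)}-\xi_i^{(s)}|\le\frac{4^sB_sM^9}{k}\quad(s\le t+1).$$

The second bound is at most $M^{11}/k\le1$. Both hold at $s=0$.

Suppose they hold at some $s\le t$. Then $|Q(y^{(s)})-Q(\xi^{(s)})|\le M^5\cdot3B_s\cdot M^{11}/k$. Together with (8), this gives

$$|Q(y^{(s)})-\mu_sP(z_s)|\le M^{17}/k+M^6k^{-2/5}\le k^{-3/10}.$$

By (4), this proves the assertions about $Q$ at time $s$. If $s<t$, then $H_{s+1}\le(B_s-1)^2+1\le B_{s+1}-1$. By (7), the error outside $G$ at time $s+1$ is at most

$$3B_s\cdot\frac{4^sB_sM^9}{k}+\frac{2B_s^2M^8}{k}\le\frac{4^{s+1}B_{s+1}M^9}{k}.\qquad∎$$

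For $s\le t$, the lemma gives $\|x^{(s)}\|_\infty\le2\sqrt M$. Combined with (8) for $j=0$, it also gives $\|x^{(s)}\|^2\ge m/4$. So $\|\theta_s\|_\infty\le3/\sqrt M$ at these times.

Define

$$p_s=\max\{(2/M)^{2^s},\,4k^{-1/4}\},\qquad\Delta=\prod_{s=0}^tp_s.$$

**Lemma A.2.** *At time $t+1$, we have $|y_i|\ge(1-\Delta)H$ for $i\in G_0$, and $|y_i|\le2M^{-3}H$ for $i\notin G$.*

**Proof.** We claim that $2|y_i^{(s)}|\le p_s$ for $i\in G_0$ and $s\le t$. This holds at $s=0$, and the inductive step is $p_s^2/2+2k^{-1/4}\le p_{s+1}$. By (2), any two coordinates in $G_0$ therefore differ by at most $\Delta$ at time $t+1$.

The forcing on $G$ is positive before time $t$. Hence the numbers $(y_i^{(t)})^2$, $i\in G$, are in the same order as the $|g_i|$. By Lemma A.1,

$$y_i^{(t+1)}=(y_i^{(t)})^2+Q(y^{(t)})\le-M^4+M+1\qquad(i\in G).$$

So $H_{t+1}$ is attained at the index with the smallest $|g_i|$, which lies in $G_0$. Since $H_{t+1}\ge M^4-M-1\ge1$, the first claim follows. The second holds because the coordinates outside $G$ have magnitude at most $M+1$. ∎

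### A.3 Duration of the Tie

For $s\ge t+1$, let

$$\omega=\max_{i\notin G}|y_i|/H,\qquad\phi=\max_{i\in G_0}(1-|y_i|/H).$$

Suppose $\omega\le2M^{-3}$. Then $|Q|\le M^5\omega^2H^2\le H^2/4$, so $H'=H^2+Q\ge\frac34H^2$. For $i\notin G$, (7) gives

$$|y_i'|\le(\omega+M^8/k)\,\omega H^2\le\omega H'.$$

For $i\in G_0$,

$$H'-|y_i'|\le H^2-y_i^2\le2\phi H^2\le3\phi H'.$$

Thus $\omega'\le\omega$ and $\phi'\le3\phi$.

By Lemma A.2, we have $\phi\le1/3$ for $t+1\le s\le t+\log_3(1/\Delta)$. At these times $\|x\|_\infty=H$, and at least $M/2$ coordinates of $x$ have magnitude at least $2H/3$. Hence $\|\theta_s\|_\infty\le3/\sqrt M=3e^{-R/14}$.

It remains to estimate $\Delta$. Put $a=R/b$, so that $\ln(1/p_s)\ge\frac b8\min\{2^sa,1\}$. For $s=0$ use $a\ge\ln(1+a)$. For $s\ge1$ use $\min\{u,1\}\ge\ln\frac{1+u}{1+u/2}$ with $u=2^sa$. The sum telescopes, and (3) and concavity give

$$\ln\frac1\Delta\ge\frac b8\ln(1+2^ta)\ge\frac b{448}\ln\Bigl(1+\frac{R^2}{b\ln b}\Bigr).$$

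Since $448\ln3<500$, the theorem follows. ∎

## Appendix B. Proof of Theorem 3.2

We use the notation of Section 3.3.1. Implied constants may depend on $J,\sigma,\zeta$. We consider only times $s\le b^p$.

By (6),

$$\|E\|\le3\gamma\sum_{l<J}\frac{\sqrt{m_{l+1}}}{m_l}=O(k^{\zeta-(1+\sigma)/2})\le k^{-\alpha}.$$

Put $\beta_l=\gamma_lm_{l+1}/m_l$ for $l<J$. The choice of $\zeta$ gives $\beta_l\le\gamma^{-2}$. With the conventions $W_{-1}=\beta_J=h_{J+1}=0$, the iteration is

$$x_i'=x_i^2+W_{l-1}+2\beta_lh_{l+1}(x_i-h_l)\qquad(i\in S_l).\tag{9}$$

Consequently, for $i,r\in S_l$,

$$h_l'=h_l^2+V_l+W_{l-1},\qquad x_i'-x_r'=(x_i-x_r)(x_i+x_r+2\beta_lh_{l+1}).\tag{10}$$

Let $d_l=\max_{i,r\in S_l}|x_i-x_r|$ and $u_l=W_l/h_l^2$. We will use the identity $V_l=\frac1{2m_l^2}\sum_{i,r\in S_l}(x_i-x_r)^2$.

### B.1 Regular States

For $1\le j\le J$, call $x$ *$j$-regular* if the following hold.

- **(R1)** $|x_i|\le\gamma^{-3/2}h_j$ for $i\in S_0\cup\dots\cup S_{j-1}$.
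- **(R2)** For $l\ge j$: $h_l>0$, $V_l>0$, $d_l/\sqrt{V_l}\le b^3$, and $u_l\le\gamma^{1/4}$.
- **(R3)** For $j<l<J$: $h_{l+1}\le h_l/8$ and $W_{l+1}\le W_l/8$.
- **(R4)** If $j<J$: $z:=h_{j+1}/h_j<2\gamma^{3/2}$ and $\nu:=W_{j+1}/W_j\le1/8$.

Write $u=u_j$. The next lemma reduces the dynamics to the three scalars $u,z,\nu$. When $j=J$, the statements about $z$ and $\nu$ are omitted.

**Lemma B.1.** *If $x$ is $j$-regular, then $\|\theta\|_\infty\le2/\sqrt{m_J}$ and*

$$u'=(4+o(1))u,\qquad z'=(1+o(1))(z^2+u),\qquad\nu'=(1+o(1))z^2\nu.\tag{11}$$

*Each ratio $d_l/\sqrt{V_l}$ with $l\ge j$ changes by a factor $1+O(\gamma^{-1/3})$. The next state satisfies (R1)–(R4), except possibly for the bounds on these ratios and on $u,z,\nu$.*

**Proof.** For $l\ge j$, (R2) gives $d_l/h_l\le b^3\sqrt{u_l/\gamma_l}\le\gamma^{-1/3}$. By (R1), the largest coordinate lies in one of these blocks, and every coordinate of that block is at least half as large. This bounds $\|\theta\|_\infty$.

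For $l\ge j$ we also have $\beta_lh_{l+1}\le2\gamma^{-1/2}h_l$. By (10), every difference within $S_l$ is therefore multiplied by $2h_l(1+O(\gamma^{-1/3}))$. This proves the claim about $d_l/\sqrt{V_l}$, and gives

$$W_l'=(4+o(1))h_l^2W_l,\qquad h_l^2+W_{l-1}\le h_l'\le(1+o(1))h_l^2+W_{l-1}.$$

By (R1), $W_{j-1}\le\gamma^{-2}h_j^2$. So $h_j'=(1+o(1))h_j^2$, and (11) follows.

We now check the remaining conditions. For a coordinate in a block before $S_j$, (9) gives $|x_i'|\le2\gamma^{-2}h_j^2$, which preserves (R1). For $l>j$, the AM–GM inequality gives

$$u_l'\le\frac{5h_l^2W_l}{(h_l^2+W_{l-1})^2}\le\frac{5W_l}{4W_{l-1}}\le1.$$

For $j<l<J$, the ratio $W_{l+1}/W_l$ is multiplied by at most $(1+o(1))/64$, and

$$h_{l+1}'\le h_l^2/32+W_l\le(h_l^2+W_{l-1})/8\le h_l'/8.$$

This preserves (R3). ∎

Call a state *$(j,\tau)$-fresh* if it is $j$-regular, $u_j\le e^{-\tau}$, and, when $j<J$, $z\le1/8$.

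### B.2 Initialization

**Lemma B.2.** *With probability at least $1-e^{-b^2/3}$, the state $x^{(2)}$ is $(1,\frac12\ln\gamma)$-fresh and has $d_l/\sqrt{V_l}\le b^2$ for all $l\ge1$. On the same event, $\|\theta_s\|_\infty\le2/\sqrt{m_J}$ for $s=0,1$.*

**Proof.** With the stated probability, $\|g\|_\infty\le b$, and in every block the empirical moments of $g$ of orders $1,2,4$ are within $1/b$ of $0,1,3$. This follows from Hoeffding's inequality after conditioning on $\|g\|_\infty\le b$.

At time $0$, we then have $h_l=o(1)$ and $W_l=(1+o(1))\gamma_l$. By (9), uniformly for $i\in S_l$,

$$x_i^{(1)}=g_i^2+W_{l-1}^{(0)}+o(1).$$

So at time $1$, every block has $V_l=2+o(1)$ and $d_l\le b^2+o(1)$. For $l\ge1$ we have $h_l=(1+o(1))\gamma_{l-1}$, while the coordinates in $S_0$ have magnitude at most $2b^2$. The bounds on $\theta_0$ and $\theta_1$ follow.

By (10), at time $2$ and for $l\ge1$,

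$$h_l=(1+o(1))\gamma_{l-1}^2,\qquad V_l=(8+o(1))\gamma_{l-1}^2,\qquad d_l/\sqrt{V_l}\le b^2.$$

By (9), the coordinates in $S_0$ have magnitude at most $5b^4$. Hence $u_l=O(1/\gamma)$, $h_{l+1}/h_l=16^{-2}+o(1)$, and $W_{l+1}/W_l=16^{-3}+o(1)$. These estimates give all the required conditions. ∎

Since $(1+O(\gamma^{-1/3}))^{b^p}=1+o(1)$, the bound $d_l/\sqrt{V_l}\le b^3$ holds at any time up to $b^p$ at which all earlier states from time $2$ on were regular. It thus suffices to track $u,z,\nu$.

### B.3 Passing the Lead

**Lemma B.3.** *Suppose the trajectory has been regular since time $2$ and is now $(j,\tau)$-fresh, with $j<J$ and $\tau\ge\frac12\ln\gamma$. Then it stays $j$-regular until it becomes $(j+1,\tau^2/6)$-fresh or time $b^p$ is reached.*

**Proof.** By (11), $3u\le u'\le5u$ in every $j$-regular state. We distinguish two phases.

*Phase 1: $u\le1/20$.* By (11), the bound $z\le1/8$ persists and $\nu$ decreases, so the state stays regular. For the first $\tau/4$ steps, $u\le e^{-\tau/2}$, and so

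$$4z'\le\max\{(4z)^2,\,16e^{-\tau/2}\}.$$

Initially $4z\le1/2$, so $z\le4e^{-\tau/2}$ after $O(\ln\tau)$ steps. Each of the remaining $\tau/4-O(\ln\tau)$ steps multiplies $\nu$ by at most $17e^{-\tau}$. When $u$ first exceeds $1/20$, we therefore have $u\le1/4$ and $\nu\le e^{-\tau^2/5}$.

*Phase 2: until $z\ge2\gamma^{3/2}$.* Within five steps $u\ge12$, and one step later $z\ge4$. Since $z'\ge z^2/2$, this phase contains at most $O(\ln b)$ regular steps. Throughout them,

$$u\le5^{O(\ln b)}\le\gamma^{1/4},\qquad\nu\le e^{-\tau^2/5}(5\gamma^3)^{O(\ln b)}\le e^{-\tau^2/6}.$$

The last inequality uses $\tau^2=\Omega(b^2)$ and $\ln\gamma=O(b)$. So the first condition to fail is the bound on $z$, and all the others still hold when it does.

At that time, every coordinate in $S_0\cup\dots\cup S_j$ has magnitude at most $2h_j\le\gamma^{-3/2}h_{j+1}$. This is (R1) for $j+1$. Also $u_{j+1}=\nu u/z^2\le e^{-\tau^2/6}$. The remaining conditions for freshness follow from (R2) and (R3) for $j$. ∎

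### B.4 Conclusion

Let $\tau_1=\frac12\ln\gamma$ and $\tau_{j+1}=\tau_j^2/6$, so that $\tau_J=6(\zeta b/12)^p$. By Lemmas B.2 and B.3, the trajectory is regular from time $2$ until it becomes $(J,\tau_J)$-fresh or time $b^p$ is reached. From a $(J,\tau_J)$-fresh state, the bound $u'\le5u$ keeps $u\le1$ for another $\tau_J/2$ steps.

Thus $\|\theta_s\|_\infty\le2/\sqrt{m_J}=k^{-\Omega(1)}$ for all $s\le\min\{b^p,\tau_J/2\}$. ∎

## Appendix C. Proof of Theorem 4.1

We split the run at a time $t$ after which the forcing is small relative to the leader. Appendices C.1 and C.2 control the iterations up to time $t$. Appendix C.3 shows that a long tie afterward is unlikely, and Appendix C.4 proves convergence when there is no tie.

We use the following theorem of Pólya (1928): if $P$ is a real polynomial of degree $q$ with leading coefficient $c\ne0$, then

$$\operatorname{Leb}\{x\in\mathbb R:|P(x)|\le\delta\}\le4\bigl(\delta/(2|c|)\bigr)^{1/q}.\tag{12}$$

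Let $q=2^t$ be the power of two in $[20R/\ln b,\,40R/\ln b)$. Put $A=e^{3R}$ and $a=\epsilon\sqrt k$. Then

$$20\le q\le\sqrt b,\qquad qR\le b/2250,\qquad A^q\le k^{1/750},\qquad a=k^{-1/2+o(1)}.$$

Since the weights lie in $[1,2]$, the forcing in (1) satisfies

$$\|f(y)\|\le2\epsilon\|y\|^2,\qquad\|f(y)-f(\tilde y)\|\le2\epsilon\|y+\tilde y\|\,\|y-\tilde y\|.\tag{13}$$

We write $y_{-i}$ for $y$ with coordinate $i$ removed.

### C.1 The First Iterations

**Lemma C.1.** *Let $g,\tilde g\in[-b,b]^k$ differ only in coordinate $i$, and let $y,\tilde y$ be their trajectories. For $s\le t$,*

$$\|y^{(s)}\|_\infty\le A^q,\qquad\|y^{(s)}-\xi^{(s)}\|\le\sqrt k,\qquad\|y^{(s)}_{-i}-\tilde y^{(s)}_{-i}\|\le k^{-1/3}.$$

*For $s<t$, also $\|f(y^{(s)})-f(\tilde y^{(s)})\|\le k^{-1/3}$.*

**Proof.** By (13), $\|y'\|_\infty\le3e^R\|y\|_\infty^2$. Since $6be^R\le A$, induction gives $3e^R\|y^{(s)}\|_\infty\le A^{2^s}$. The same bound holds for $\tilde y$ and $\xi$.

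The distance $D_s=\|y^{(s)}-\xi^{(s)}\|$ then satisfies $D_0=0$ and $D_{s+1}\le A^{2^s}D_s+A^{2^{s+1}}$. So $D_s\le sA^{2^s}\le\sqrt k$.

By (13), step $s$ multiplies $\|y-\tilde y\|$ by at most $(1+2a)\|y+\tilde y\|_\infty\le A^{2^s}$. The initial distance is at most $4b\le A$, so $\|y^{(s)}-\tilde y^{(s)}\|\le A^{2^s}$. A second use of (13) gives $\|f(y^{(s)})-f(\tilde y^{(s)})\|\le aA^{2^{s+1}}$. The recursion used for $D_s$ now gives $\|y_{-i}^{(s)}-\tilde y_{-i}^{(s)}\|\le saA^{2^s}$. Both bounds are at most $k^{-1/3}$ in the stated ranges. ∎

### C.2 Typical Starts

Let $n=e^{57R}=k^{o(1)}$, and define $\tau$ by $\sum_i\Pr[\lambda_i|g_i|\ge\tau]=3n$. Gaussian tail estimates give $1.1\sqrt b\le\tau\le3\sqrt b$. Call $g$ *typical* if:

- $\|g\|_\infty\le b$;
- $\|\xi^{(s)}\|^2\le bk(4q)^q$ for all $s\le t$;
- more than $n$ coordinates satisfy $\lambda_i|g_i|\ge\tau$.

A start is typical with probability $1-o(1)$. The second condition follows from Markov's inequality, since $\mathbb E\|\xi^{(s)}\|^2\le k(4q)^q$ and $t=o(b)$. The third follows from a Chernoff bound.

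For typical $g$ and $s\le t$, Lemma C.1 and $20\le q\le\sqrt b$ give

$$\|y^{(s)}\|^2\le kb^{2q/3},\qquad\|f(y^{(s)})\|\le2e^Rb^{2q/3}\le e^{28R}.\tag{14}$$

Let $\mathcal F(g)$ be the set of $i$ such that $|f_i(y^{(s)})|>1$ for some $s<t$. By (14), $|\mathcal F(g)|\le te^{56R}\le n$ for typical $g$. In this appendix, write $H_s=\|y^{(s)}\|_\infty$.

**Lemma C.2.** *If $g$ is typical, then $H_t\ge b^{q/2}$. If in addition $\lambda_i|g_i|\le\tau-7/\tau$ and $|f_i(y^{(s)})|\le2$ for all $s<t$, then $|y_i^{(t)}|\le(1-\tau^{-2})H_t$.*

**Proof.** For $r\ge2$, we have $(r+2/r)^2-2\ge r^2+2/r^2$ and $(r-2/r)^2+2\le r^2-2/r^2$. By induction, a coordinate whose forcing has magnitude at most $2$ before time $t$ satisfies

$$|y_i^{(0)}|\ge r+2/r\ \Rightarrow\ |y_i^{(t)}|\ge r^q,\qquad|y_i^{(0)}|\le r-2/r\ \Rightarrow\ |y_i^{(t)}|\le r^q.$$

Some coordinate outside $\mathcal F(g)$ starts with magnitude at least $\tau$. Hence $H_t\ge(\tau-3/\tau)^q\ge b^{q/2}$. For the second claim, apply the second implication with $r=\tau-4/\tau\le(1-\tau^{-2})(\tau-3/\tau)$. ∎

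### C.3 Ties Are Unlikely

For $s\ge t$, define

$$\rho_s=2\epsilon\|y^{(s)}\|^2/H_s^2,\qquad r_{j,s}=|y_j^{(s)}|/H_s.$$

Then $\|f(y)\|\le\rho H^2$. So $|H'-H^2|\le\rho H^2$ and $\|y'\|\le(1+\rho)H\|y\|$. When $\rho\le1/3$, it follows that

$$|r_j'-r_j^2|\le3\rho,\qquad\rho'\le\rho\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^2.\tag{15}$$

Put $u=t+\lceil160qR\rceil$, so that $u-t\le b/9$. For typical $g$, (14) and Lemma C.2 give $\rho_t\le2e^Rb^{-q/3}\le b^{-5}$. By (15), $\rho_s\le b^{-4}$ for $t\le s\le u$. Since $r_j\ge r_j^2\ge r_j'-3\rho$, we obtain

$$r_{j,s}\ge r_{j,u}-b^{-3}\qquad(t\le s\le u).\tag{16}$$

Call $g$ *tied at $i$* if it is typical, $r_{i,u}=1$, and $r_{j,u}\ge1/2$ for some $j\ne i$.

**Lemma C.3.** *For each $i$ and each value of $g_{-i}$, the set of $g_i$ for which $g$ is tied at $i$ has Lebesgue measure at most $e^{-60R}$.*

**Proof.** Let $g,\tilde g$ both be tied at $i$, with $g_{-i}=\tilde g_{-i}$. Put $Y_s=\|y_{-i}^{(s)}\|_\infty$. By (16), for $t\le s\le u$,

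$$0.4H_s\le Y_s\le H_s,\qquad|y_i^{(s)}|\ge(1-b^{-3})H_s.$$

In particular $Y_{s+1}=(1+o(1))Y_s^2$ and $y_i^{(s+1)}>0$. The same statements hold for $\tilde y$. Define

$$\delta_s=\frac{\|y_{-i}^{(s)}-\tilde y_{-i}^{(s)}\|}{Y_s},\qquad\Delta_s=\frac{\bigl||y_i^{(s)}|-|\tilde y_i^{(s)}|\bigr|}{Y_s}.$$

Suppose $\delta_s\le k^{-1/6}$. Then $\tilde Y_s=(1+o(1))Y_s$, so $\|y+\tilde y\|\le6\sqrt k\,Y_s$ and $\|y-\tilde y\|\le6Y_s$. By (13), the two forcing vectors differ in norm by at most $72aY_s^2\le k^{-1/3}Y_{s+1}$. Factoring the differences of squares in (1) gives

$$\delta_{s+1}\le3\delta_s+k^{-1/3},\qquad\Delta_{s+1}\ge\tfrac32\Delta_s-k^{-1/3}.$$

Lemma C.1 and $Y_t\ge1$ give $\delta_t\le k^{-1/3}$. By induction, $\delta_s\le4^{b/9}k^{-1/3}\le k^{-1/6}$ up to time $u$, so both recursions apply throughout. Since $\Delta_u\le3$, the second recursion yields

$$\Delta_t\le3(2/3)^{u-t}+2k^{-1/3}\le5(2/3)^{u-t}.$$

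Therefore

$$\bigl||y_i^{(t)}|-|\tilde y_i^{(t)}|\bigr|\le5A^q(2/3)^{160qR}\le e^{-61qR}.\tag{17}$$

For fixed $g_{-i}$, the coordinate $y_i^{(t)}$ is a polynomial in $g_i$ of degree at most $q$. By homogeneity, its coefficient of $g_i^q$ is $\lambda_i^q$ times coordinate $i$ of the $t$-th iterate of (1) started at $e_i$. The distance $\eta$ of that trajectory from $e_i$ satisfies $\eta'\le3\eta+8\epsilon$ while $\eta\le1$. It therefore stays below $4\cdot3^t\epsilon\le1/2$, and the coefficient is at least $1/2$.

Fix one tied start $\tilde g$, if there is any. By (17), at every other tied start the polynomial is within $e^{-61qR}$ of one of the two values $\pm\tilde y_i^{(t)}$. By (12), this set has measure at most $8e^{-61R}\le e^{-60R}$. ∎

A union bound over all $k$ indices would be too costly. The next lemma shows that effectively only $e^{O(R)}$ of them can lead.

**Lemma C.4.** *The probability that $g$ is tied at some index is $o(1)$.*

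**Proof.** Call $g_{-i}$ *driven* if it extends to a typical $g$ with $|f_i(y^{(s)})|>2$ for some $s<t$. In that case, Lemma C.1 and (14) show that every extension $\tilde g$ with $|\tilde g_i|\le b$ satisfies

$$i\in\mathcal F(\tilde g),\qquad|\mathcal F(\tilde g)|\le t(e^{28R}+1)^2\le n.$$

Since $\Pr[|g_i|\le b]\ge1/2$,

$$\sum_i\Pr[g_{-i}\text{ is driven}]\le2\sum_i\Pr\bigl[i\in\mathcal F(g),\ |\mathcal F(g)|\le n\bigr]\le2n.$$

By Lemma C.3, ties at indices $i$ with $g_{-i}$ driven have total probability at most $2ne^{-60R}$.

Now suppose $g$ is tied at $i$ and $g_{-i}$ is not driven. By (16), $r_{i,t}\ge1-b^{-3}>1-\tau^{-2}$. Lemma C.2 then forces $\lambda_i|g_i|>\tau-7/\tau$. On this region, the Gaussian density $\varphi$ satisfies

$$\varphi(g_i)\le e^7\varphi(\tau/\lambda_i)\le e^7\tau\Pr[\lambda_i|g_i|\ge\tau],$$

by the Mills ratio bound. By Lemma C.3 and the definition of $\tau$, these ties have total probability at most $3e^7\tau ne^{-60R}$.

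The sum of the two bounds is $O(\sqrt b\,e^{-3R})=o(1)$. ∎

### C.4 Convergence

Suppose $g$ is typical and is not tied at any index. Let $i$ be the leader at time $u$. Put $r=\max_{j\ne i}r_j$ and $\psi=r^2+3\rho$. At time $u$, we have $\psi\le0.26$.

Whenever $i$ leads and $\psi\le0.26$, (15) gives $r'\le\psi<1$. So $i$ still leads after the step, and $y_i'>0$. Moreover,

$$\frac{\|y_{-i}'\|}{H'}\le\frac{r\|y\|/H+\rho}{1-\rho}.\tag{18}$$

Since $\rho'=2\epsilon(1+\|y'_{-i}\|^2/H'^2)$, this implies $\rho'\le3r^2\rho+3\epsilon$. Hence

$$\psi'\le2\psi^2+9\epsilon\le\max\{3\psi^2,27\epsilon\}.$$

Initially $3\psi\le0.78$, so after $O(\ln b)$ further steps $\psi\le27\epsilon$ holds permanently.

From the next step on, $r\le27\epsilon$ and $\rho\le9\epsilon$. The latter says that $\|y\|^2\le4.5H^2$. Then (18) gives $\|y_{-i}'\|\le70\epsilon\,y_i'$. Since the weights lie in $[1,2]$,

$$\|\theta'-e_i\|\le\|x_{-i}'\|/x_i'\le140\epsilon.$$

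The total number of iterations is $u+O(\ln b)=O(R^2/\ln b)$. ∎

## References

A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

A. Anandkumar, R. Ge, and M. Janzamin. Learning overcomplete latent variable models through tensor methods. In *COLT*, 2015.

A. Auddy and M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

A. Auddy and M. Yuan. On spectral learning for odeco tensors: perturbation, initialization, and algorithms. arXiv:2509.25126, 2025.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7:36–44, 1938.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NIPS*, 2017.

R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *COLT*, 2015.

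J. Huang, D. Z. Huang, Q. Yang, and G. Cheng. Power iteration for tensor PCA. arXiv:2012.13669, 2020.

R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM Journal on Applied Mathematics*, 29:243–253, 1975.

A. Montanari and E. Richard. A statistical model for tensor PCA. arXiv:1411.1076, 2014.

C. Mu, D. Hsu, and D. Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. *SIAM Journal on Matrix Analysis and Applications*, 36:1638–1659, 2015.

G. Pólya. Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenhängende Gebiete. *Sitzungsberichte der Preussischen Akademie der Wissenschaften*, 1928.

Y. Wang and A. Anandkumar. Online and differentially-private tensor decomposition. In *NIPS*, 2016.

Y. Wu and K. Zhou. Lower bounds for the convergence of tensor power iteration on random overcomplete models. arXiv:2211.03827, 2022.

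Y. Wu and K. Zhou. Sharp analysis of power iteration for tensor PCA. arXiv:2401.01047, 2024.
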